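\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal learning of demand and admission price\\ for a queue with unobserved balking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Naor's model with heterogeneous service values, the queue exposes customers to many different total costs even when the admission price is fixed. We determine how much this reveals to an operator who does not see balking customers. In a nonparametric class that includes gamma, lognormal and hyperexponential values, data at one price identify the whole demand curve. However, the minimax error for the revenue at another price $s$, after $k$ busy cycles, is of exact order $(\log k)^{-(1+s\mu/C)}$, except on one arithmetic progression of prices. Here $\mu$ is the service rate and $C$ the waiting cost. For hyperexponential values with $m$ phases, the optimal price is estimable at rate $k^{-1/2}$, uniformly and without knowing $m$, although the parameters admit no uniform rate better than $k^{-1/(4m-2)}$. If the phase rates are at most $\bar\gamma$ and revenue is strongly unimodal, the minimax regret over $N$ cycles is of order
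\[
\min\Big\{\exp\big(2\bar\gamma Cm^2/\mu+O(m\log m)\big)\log N,\ \sqrt N\Big\}.
\]
One algorithm attains this for all $m$ and $N$ simultaneously. Thus congestion can replace price experiments up to a sharp threshold of $\frac12\sqrt{\mu\log N/(\bar\gamma C)}$ phases.
\end{abstract}

\section{Introduction}

A seller who posts a single price usually observes a single point of the demand curve. Learning the optimal price then requires experiments, and experiments cost revenue. The operator of an observable queue is in a different position. A customer pays both the admission price and a waiting cost, and the second component fluctuates by itself. The queue therefore samples the demand curve at many points, even though the customers who balk are never recorded.

Podorojnyi and Ravner \cite{PR} use this to estimate a parametric service value distribution by maximum likelihood. They also propose a pricing algorithm that alternates between estimation and optimization and never experiments deliberately. In their simulations with hyperexponential values, a nearly optimal price is found long before the parameters are estimated well. This leads them to suggest that the parametric form is not essential for revenue maximization, since one can fit a hyperexponential distribution with more phases.

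Their work leaves three questions. What does the queue reveal when no parametric form is known? Why is the price so much easier to learn than the parameters? When can the operator do without price experiments? We answer each with upper and lower bounds. The answers have a common source. Each queue length reveals one more value of the demand curve, but for exponential tails the probability of length $q$ decays like $e^{-cq^2}$. A sample of size $k$ therefore shows only about $\sqrt{\log k}$ values, and the rest must be extrapolated.

\subsection{Statistical model and objective}

Potential customers arrive at a single FCFS server as a Poisson process of unknown rate $\lambda$. Service is exponential with known rate $\mu$, and time in the system costs a known amount $C$ per unit. Service values are independent copies of a positive random variable $R$ with unknown distribution. At price $p$, a customer who finds $q$ others joins if $R\ge p+(q+1)C/\mu$. Only the queue-length process is observed.

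We choose units so that $\mu=C=1$. A price $p$ in the original units becomes $p\mu/C$, and an exponential rate $\gamma$ of the value distribution becomes $\gamma C/\mu$. The unknown object is the \emph{demand curve}
\[
D(r)=\lambda\Prob(R\ge r),\qquad r\ge0 .
\]
The queue is a birth-death process with birth rates $\lambda_q=D(p+1+q)$ and unit death rates. Its stationary probabilities are $\xi_q/Z$ and its revenue per unit of time is $\Pi_D$, where
\[
\xi_q(p)=\prod_{j=1}^qD(p+j),\qquad Z(p)=\sum_{q\ge0}\xi_q(p),\qquad \Pi_D(p)=p\Big(1-\frac1{Z(p)}\Big).
\]
Prices lie in $\cP=[p_-,p_+]$ with $0<p_-<p_+$, and $p^*$ denotes a maximizer of $\Pi_D$ on $\cP$.

A \emph{cycle} is an idle period together with the following busy period. Its mean length is $\tau(p)=Z(p)/\xi_1(p)$. Under our assumptions $\tau$ is bounded above and below, so the number of cycles is comparable to the elapsed time.

In the estimation problem, the data are $k$ cycles at one price. In the control problem, a \emph{policy} chooses the price $P_j$ of cycle $j$ from the earlier cycles, possibly at random. Its regret is the expected difference between $\Pi_D(p^*)$ times the length of the first $N$ cycles and the fees collected in them. Conditioning on $P_j$ gives
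\begin{equation}\label{eq:regret}
\mathrm{Reg}_N(D)=\E\sum_{j=1}^N\tau(P_j)\big(\Pi_D(p^*)-\Pi_D(P_j)\big).
\end{equation}

\subsection{Outline and contributions}

\begin{itemize}
\item Section~\ref{sec:est} defines a minimum distance estimator of $D$.

\item Section~\ref{sec:asym} treats data collected at one price $p$. Theorem~\ref{thm:np} proves nonparametric identification and finds the minimax rate for the revenue at a price $s$. The rate is $k^{-1/2}$ if $s-p$ is a nonnegative integer and $(\log k)^{-(1+s)}$ otherwise. The lower bound already holds for hyperexponential values. Theorem~\ref{thm:finite} shows that with $m$ phases the optimal price is estimable at rate $k^{-1/2}$, however close the phases are and however small their weights. It also covers acyclic phase-type values.

\item Section~\ref{sec:impl} verifies the assumptions for standard distributions.

\item Section~\ref{sec:alg} contains the main result, Theorem~\ref{thm:regret}. It gives the minimax regret jointly in the horizon and the number of phases, including the leading constant in the exponent. The algorithm tests whether the queue data already determine the price accurately enough, and it experiments only if they do not. For every finite number of phases it eventually stops experimenting.

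\item Section~\ref{sec:concl} discusses the scope of the results. The lemmas are proved in Appendix~\ref{app}.
\end{itemize}

\subsection{Literature review}

The model is due to Naor \cite{Naor} and, with heterogeneous values, to Larsen \cite{Larsen}. Parametric inference with unobserved balking is developed in \cite{IRM,BMR} for workload information and in \cite{PR} for queue lengths. The last of these is the closest work. It proves pointwise asymptotic normality under nonsingular Fisher information, a condition that fails when phases merge. It gives no regret bounds or nonparametric results.

Online pricing of queues with a known customer response is studied by Chen, Liu and Hong \cite{CLH}, who obtain logarithmic regret, and by Bodas et al.\ \cite{BHMR}, who allow balking. Unknown demand is treated in \cite{AA,CHL23}. Li et al.\ \cite{LJKW} estimate the price gradient in a birth-death queue by perturbing the price. Chen, Hong and Liu \cite{CHL26} learn threshold policies over a finite price menu, with joining rates that may vary freely across states and prices subject to monotonicity and stability. Their minimax regret is of order $\sqrt N$ in the number of cycles, up to a logarithm. We also count cycles, but our benchmark is the best fixed price in an interval. We use the fact that price and delay enter the same demand curve.

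Without a queue, regret of order $\sqrt N$ is unavoidable even for two-parameter demand \cite{BR,KZ}, and pricing without experiments can converge to a wrong price \cite{dBZ}. Logarithmic regret is possible in well-separated families \cite{BR}, and in bandits whose covariates supply enough variation \cite{BBK}. Here the variation is confined to a lattice whose distant points are very rarely visited, and we quantify how complex a demand curve it can resolve.

Several of our tools are borrowed. The exponent $1/(4m-2)$ for finite mixtures is due to Heinrich and Kahn \cite{HK}. Comparing mixtures through moments and interpolation goes back to the theory of Gaussian quadrature \cite{Szego} and is used statistically by Wu and Yang \cite{WY}. Adaptation of nonparametric mixture estimators to finite support is studied in \cite{ZV}, and extrapolation of completely monotone functions from an interval in \cite{BG}. Our use of Blaschke products follows the theory of M\"untz approximation \cite{Newman}. Regret lower bounds through the van Trees inequality \cite{GL} appear in \cite{BR,KZ}. The main new construction is the family in Lemma~\ref{lem:hard}, which moves the optimal price while being nearly invisible there.

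\section{Minimum distance estimator for $D$}\label{sec:est}

Fix a price $p$. Let $S_q$ be the time spent in state $q$ during a cycle, and let $\hat\eta_q$ be its average over $k$ cycles. By regeneration,
\[
\eta_q:=\E S_q=\xi_q/\xi_1,\qquad\text{so that}\qquad D(p+1+q)=\eta_{q+1}/\eta_q .
\]
Write $\eta_D=(\eta_q)_{q\ge0}$ and define the metric
\[
d(\eta,\tilde\eta)^2=\sum_{q\ge0}2^{-q}\big(\sqrt{\eta_q}-\sqrt{\tilde\eta_q}\big)^2 .
\]
The \emph{minimum distance estimator} over a class of demand curves is any member $\hat D$ for which $d(\eta_{\hat D},\hat\eta)$ is within $k^{-1/2}$ of its infimum over the class. It can be chosen measurably from a countable dense subset. Put $W=\sqrt k\,d(\hat\eta,\eta_D)$. If the true $D$ belongs to the class, then
\begin{equation}\label{eq:basic}
d(\eta_{\hat D},\eta_D)\le(2W+1)k^{-1/2}.
\end{equation}

The likelihood is needed only for lower bounds. If $Y_q$ counts the upward jumps from $q$, the log-likelihood of a cycle is $\sum_q(Y_q\log\lambda_q-\lambda_qS_q)$ plus a term free of $D$. The variables $Y_q-\lambda_qS_q$ are terminal values of orthogonal martingales, with mean zero and variance $\eta_{q+1}$. Hence the Kullback--Leibler divergence and the Fisher information of one cycle satisfy
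\begin{equation}\label{eq:KL}
\mathrm{KL}(D,\tilde D)\le\sum_{q\ge0}\eta_q\frac{(\lambda_q-\tilde\lambda_q)^2}{\tilde\lambda_q},
\qquad
I(p,\theta)=\sum_{q\ge0}\eta_{q+1}\big(\partial_\theta\log D_\theta(p+1+q)\big)^2 .
\end{equation}
We use Le Cam's two-point bound \cite[Ch.~2]{Tsy} in the following form. If $k\,\mathrm{KL}(D,\tilde D)\le1$ and a quantity differs by $\Delta$ between $D$ and $\tilde D$, then under one of the two curves any estimator has mean absolute error at least an absolute constant times $\Delta$.

\begin{remark}\label{rem:alias}
The data depend on $D$ only through its values at $p+1,p+2,\dots$. For example, the survival functions $e^{-r}(1+\theta\sin\pi r)$, $|\theta|\le1/5$, are distinct but produce the same queue at every integer price. Identifiability conditions, including the one in \cite{PR}, must therefore be imposed on this lattice.
\end{remark}

\section{Asymptotic properties}\label{sec:asym}

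Fix positive constants $L_0,L,b,\kappa$ and a constant $\beta\ge0$.

\textbf{Assumptions}

\textbf{A1.} $L_0e^{-br}\le D(r)\le L/(1+r)$ for all $r\ge0$.

\textbf{A2.} $D$ extends analytically to $\operatorname{Re}z>0$, with $|D(z)|\le L|1+z|^\beta$ there.

\textbf{A3.} $p^*\in(p_-,p_+)$ and $\Pi_D'(p)(p^*-p)\ge\kappa(p-p^*)^2$ for all $p\in\cP$.

\textbf{A4.} For some $\lambda_0>L_0$, the curve $\bar D(r)=\lambda_0e^{-br}$ satisfies $\sup_r(1+r)\bar D(r)<L$. For Theorem~\ref{thm:regret}, it also satisfies A3 with a constant larger than $\kappa$.

The upper bound in A1 holds whenever $\lambda(1+\E R)\le L$. The lower bound says that the tail is no lighter than exponential. Assumption A2 excludes the oscillation of Remark~\ref{rem:alias} and is used only in Theorem~\ref{thm:np}. Assumption A3 is a strong unimodality condition, also imposed in \cite{BHMR}. Assumption A4 is used only for lower bounds. It asks that the constants leave room around one exponential distribution.

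We consider three kinds of classes, all restricted to curves that satisfy A1.
\begin{itemize}
\item $\cA$ consists of the curves that satisfy A2.
\item $\cH_m$ consists of the curves $\int_{[0,b]}e^{-\gamma r}\nu(d\gamma)$, where $\nu$ is a positive measure supported on at most $m$ points. In $\cH_\infty$ the positive measure $\nu$ is arbitrary. In the original units, $b=\bar\gamma C/\mu$.
\item $\cC_m$ consists of the acyclic phase-type curves $\lambda\mathbf v e^{r\mathbf A}\mathbf 1$, where $\mathbf v$ is a probability vector and $\mathbf A$ is a triangular $m\times m$ subgenerator with diagonal entries at least $-b$. It contains $\cH_m$.
\end{itemize}

The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\cP$ and the constants in the assumptions. In particular, they do not depend on $m$, $k$, $N$ or $D$.

Two lemmas are used throughout. Quantities with a tilde belong to $\tilde D$.

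\begin{lemma}\label{lem:rev}
If $D,\tilde D$ satisfy A1, then $\xi_q\le L^q/q!$, $1\le\tau\le K$, and
\[
\Pi_D(p)-\Pi_{\tilde D}(p)=\sum_{j\ge1}\alpha_j(p)\,(D-\tilde D)(p+j),\qquad p\in\cP,
\]
where $\alpha_1\ge c$ and $0\le\alpha_j\le K\tilde\xi_{j-1}$. If both curves belong to $\cH_\infty$ or to $\cC_m$, then $|\alpha_j'|+|\alpha_j''|\le Kj^2\tilde\xi_{j-1}$, and $|\Pi_D''|\le K_2$ for a constant $K_2>\kappa$.
\end{lemma}

\begin{lemma}\label{lem:data}
Let $D,\tilde D$ satisfy A1 and let $p\in\cP$.
\begin{itemize}
\item[(a)] $\E W^4\le K$.
\item[(b)] $|D-\tilde D|(p+1+q)\le K^{q+1}e^{bq^2/4}\,d(\eta_D,\eta_{\tilde D})$ for $q\ge0$, and $\sum_q|\eta_q-\tilde\eta_q|\le K\,d(\eta_D,\eta_{\tilde D})$.
\item[(c)] The empirical revenue $\hat\Pi(p)=p(1-\hat\eta_0/\sum_q\hat\eta_q)$ satisfies $\E(\hat\Pi(p)-\Pi_D(p))^2\le K/k$.
\end{itemize}
\end{lemma}

\subsection{Unknown parametric form}

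\begin{theorem}\label{thm:np}
Let $p,s\in\cP$, and suppose that $k\ge2$ cycles are observed at price $p$. Put
\[
\rho_k=\begin{cases}k^{-1/2},&s-p\in\{0,1,2,\dots\},\\ (\log k)^{-(1+s)},&\text{otherwise.}\end{cases}
\]
\begin{itemize}
\item[(i)] Within $\cA$, the law of a cycle determines $\lambda$ and the distribution of $R$. The minimum distance estimator over $\cA$ satisfies $\sup_{D\in\cA}\E|\Pi_{\hat D}(s)-\Pi_D(s)|\le K\rho_k$.
\item[(ii)] Under A4, for all large $k$, every estimator of $\Pi_D(s)$ has worst-case mean absolute error at least $c\rho_k$ over $\cA$, where $c$ may depend on $p,s$. This remains true if $\lambda=\lambda_0$ is known and $R$ is known to be hyperexponential, with no bound on its order or rates.
\end{itemize}
\end{theorem}

\begin{proof}
Let $t_j=p+1+j$ and
\[
B_n(z)=\prod_{j=0}^{n-1}\frac{t_j-z}{t_j+z}.
\]
The next lemma shows that $|B_n|$ measures what $n$ lattice values leave undetermined, and that differences of exponential mixtures attain this amount.

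\begin{lemma}\label{lem:blaschke}
The following hold uniformly in $n\ge1$.
\begin{itemize}
\item[(a)] If $1\le t\le p_++2$ and $u\ge t$, then $|B_n(u)|\le K(u/n)^{2t}$. If $t\notin\{t_0,t_1,\dots\}$, then $|B_n(t)|\ge cn^{-2t}$, with $c$ depending on $p,t$.
\item[(b)] If $g$ is analytic with $|g|\le1$ on $\operatorname{Re}z>0$, then $|g(u)|\le|B_n(u)|+K^n\max_{j<n}|g(t_j)|$ for $u>0$.
\item[(c)] The function $f_n(z)=zB_n(z)/(1+z)^3$ is the Laplace transform of a real function $\chi$ with $\int_0^\infty|\chi|\le K$ and $\int_0^\infty\chi=0$.
\end{itemize}
\end{lemma}

\textbf{Part 1: Identification and upper bound.}
For $D,\tilde D\in\cA$, Lemma~\ref{lem:blaschke}(b) applies to $g=(D-\tilde D)/(2L(1+z)^\beta)$. If the two cycle laws agree, then $g$ vanishes at every $t_j$. Since $\sum_j1/t_j=\infty$, we have $B_n(u)\to0$ for every $u>0$. Hence $D=\tilde D$ on $(0,\infty)$, and $\lambda=D(0+)$ is determined as well.

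Now take $\tilde D=\hat D$ and $t=1+s$. Lemmas~\ref{lem:data}(b) and \ref{lem:blaschke} give, for $j\ge1$,
\[
|\hat D-D|(s+j)\le Kj^\beta\Big(j^{2t}n^{-2t}+K^ne^{bn^2/4}\,d(\eta_{\hat D},\eta_D)\Big).
\]
Choose $n=\lceil\sqrt{(\log k)/b}\rceil$, so that $K^ne^{bn^2/4}=k^{1/4+o(1)}$. Summing with the weights of Lemma~\ref{lem:rev} and using \eqref{eq:basic}, we get
\begin{equation}\label{eq:npbound}
|\Pi_{\hat D}(s)-\Pi_D(s)|\le K(\log k)^{-(1+s)}+K(1+W)k^{-1/5}\qquad\text{for all }s\in\cP .
\end{equation}
If $s=p+j$ for an integer $j\ge0$, then $Z(s)=\sum_{q\ge j}\eta_q/\eta_j$ with $\eta_j\ge c$. In this case Lemma~\ref{lem:data}(b) bounds the error by $K\,d(\eta_{\hat D},\eta_D)$. Taking expectations proves (i).

\textbf{Part 2: Lower bound.}
For the rate $k^{-1/2}$, compare $\bar D$ with $\lambda_0e^{-(b-\epsilon)r}$, which lies in $\cA$ for small $\epsilon>0$. The revenues differ by at least $c\epsilon$ by Lemma~\ref{lem:rev}, and the divergence is at most $K\epsilon^2$. Take $\epsilon=ck^{-1/2}$.

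Suppose now that $t=1+s$ is not one of the $t_j$. Let $\chi^\pm$ be the positive and negative parts of $\chi$, and let $v\le K$ be their common integral. For a small constant $\epsilon>0$, independent of $n$, put
\[
D_\pm(r)=e^{-br}\Big(\lambda_0-\epsilon v+\epsilon\int_0^\infty e^{-\gamma r}\chi^\pm(\gamma)\,d\gamma\Big).
\]
These are mixtures of exponentials with total mass $\lambda_0$, and $L_0e^{-br}\le D_\pm(r)\le\bar D(r)$. They therefore belong to $\cA$. Their difference is $\epsilon e^{-br}f_n(r)$. In Lemma~\ref{lem:rev}, bound the term $j=1$ from below by Lemma~\ref{lem:blaschke}(a), and bound the other terms from above by the same lemma with $t+1$ in place of $t$. This gives
\[
|\Pi_{D_+}(s)-\Pi_{D_-}(s)|\ge cn^{-2t}-Kn^{-2t-2}.
\]
The birth rates at price $p$ agree in all states $q<n$, so \eqref{eq:KL} yields
\[
\mathrm{KL}(D_+,D_-)\le K\sum_{q\ge n}\eta_q\le K^ne^{-bn^2/2}.
\]
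For $n=\lceil2\sqrt{(\log k)/b}\rceil$ this is $o(1/k)$, and the two-point bound gives the rate $(\log k)^{-t}$.

Finally, for fixed $k$, approximate the measures $\chi^\pm d\gamma$ weakly by finitely supported measures of the same mass. The resulting curves are hyperexponential and obey the same envelopes. The revenue gap and the bound in \eqref{eq:KL} converge by dominated convergence, which proves the last assertion.
\end{proof}

By \eqref{eq:npbound}, maximizing $\Pi_{\hat D}$ gives an expected revenue loss of $O((\log k)^{-(1+p_-)})$. Consistent pricing thus needs no parametric form, no unimodality and no second price. By part (ii), however, fitting more and more phases cannot recover the revenue curve at a uniform polynomial rate.

\subsection{Finitely many phases}

Write $\|f\|=\max_{\cP}(|f|+|f'|)$, and let $\hat p$ maximize $\Pi_{\hat D}$ on $\cP$. Put
\[
M_m=\exp(bm^2+K_1m),\qquad M_\infty=\infty,
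\]
where $K_1$ is the constant supplied by Lemma~\ref{lem:stab} below.

\begin{theorem}\label{thm:finite}
Suppose that $k$ cycles are observed at any price $p\in\cP$, and let $m<\infty$.
\begin{itemize}
\item[(i)] Let $D\in\cH_m$ and compute $\hat D$ over $\cH_\infty$, or let $D\in\cC_m$ and compute $\hat D$ over $\cC_m$. Then $\E\|\Pi_{\hat D}-\Pi_D\|^2\le KM_m^2/k$. If $D$ satisfies A3, then also
\[
\E(\hat p-p^*)^2+\E\big[\Pi_D(p^*)-\Pi_D(\hat p)\big]\le KM_m^2/k .
\]
\item[(ii)] Under A4, every estimator of the largest phase rate has worst-case mean absolute error at least $c_mk^{-1/(4m-2)}$ over $\cH_m$, for some $c_m>0$. This holds even if all mixture weights are at least $4^{1-m}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) rests on a stability inequality that makes no reference to the parameters.

\begin{lemma}\label{lem:stab}
There is a constant $K_1>0$ with the following property. Suppose that $D,\tilde D\in\cH_\infty$ and at least one of them is in $\cH_m$, or that $D,\tilde D\in\cC_m$. Then at every price $p\in\cP$,
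\[
\|\Pi_D-\Pi_{\tilde D}\|\le M_m\,d(\eta_D,\eta_{\tilde D}).
\]
\end{lemma}

Together with \eqref{eq:basic} and Lemma~\ref{lem:data}(a), this gives the first bound. Optimality of $\hat p$ implies $\Pi_{\hat D}'(\hat p)(p^*-\hat p)\le0$. Subtracting this from A3 gives the first inequality below. The others follow by integrating A3 and from Lemma~\ref{lem:rev}:
\begin{equation}\label{eq:price}
\kappa|\hat p-p^*|\le\|\Pi_{\hat D}-\Pi_D\|,\qquad
\frac\kappa2(x-p^*)^2\le\Pi_D(p^*)-\Pi_D(x)\le\frac{K_2}2(x-p^*)^2\quad(x\in\cP).
\end{equation}
This proves (i).

For (ii), give weight $4^{1-m}\binom{2m-1}{j}$ to the rate $b-j\epsilon$, for $0\le j<2m$. With arrival rate $\lambda_0$, the even and the odd indices define two curves $D_+$ and $D_-$, which lie in $\cH_m$ for small $\epsilon$. Their largest rates differ by $\epsilon$, and
\[
D_+(r)-D_-(r)=4^{1-m}\bar D(r)(1-e^{\epsilon r})^{2m-1}.
\]
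By \eqref{eq:KL} the divergence is at most $K_m\epsilon^{4m-2}$, with $K_m$ depending on $m$. Apply the two-point bound with $\epsilon=c_mk^{-1/(4m-2)}$.
\end{proof}

For two phases, the worst-case parameter error is at least of order $k^{-1/6}$. The price error is $O(k^{-1/2})$ and the revenue loss is $O(k^{-1})$. This gives a theoretical explanation of the gap seen in the simulations of \cite{PR}.

\section{Implementation}\label{sec:impl}

\subsection{Exponential service value}\label{sec:exp}

We show that every exponential curve whose optimal price is interior to $\cP$ satisfies A3 for some $\kappa$. Assumption A4 therefore holds when $\cP$ contains the optimal price of $\bar D$ in its interior, $L$ is large, and $L_0,\kappa$ are small.

Let $D=e^\theta\bar D$, let $Q$ be the stationary queue length, and put $T_j=\Prob(Q\ge j)$. The ratio $T_{j+1}/T_j=1-1/Z(p+j)$ is strictly decreasing in $j$. Hence $T_iT_j\ge T_1T_{i+j-1}$ and $T_iT_j>T_{i+j}$ for $i,j\ge1$. Summing gives
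\[
(\E Q)^2\ge T_1\sum_{j\ge1}jT_j,\qquad(\E Q)^2>\sum_{j\ge1}(j-1)T_j .
\]
Since $\E Q^2=\sum_{j\ge1}(2j-1)T_j$, it follows that
\[
\Var Q-\Var(Q\mid Q\ge1)=\frac{1-T_1}{T_1^2}\Big((1+T_1)(\E Q)^2-T_1\E Q^2\Big)>0 .
\]
The law of $Q$ is an exponential family with natural parameter $y=\theta-bp$, and the last display equals $-\partial_y^2\log T_1$. As $\Pi_D=pT_1$, we conclude that
\begin{equation}\label{eq:exp}
\partial_p^2\log\Pi_D<0,\qquad\partial_\theta\partial_p\log\Pi_D>0 .
\end{equation}
Thus $\Pi_D'(p)/(p^*-p)$ extends to a positive continuous function on $\cP$, which is A3.

Assumption A3 is stable under perturbation. If $\bar D$ satisfies it with a constant larger than $\kappa$, then every $D$ with $\Pi_D$ close enough to $\Pi_{\bar D}$ in $C^2(\cP)$ satisfies it with $\kappa$. Indeed, $\Pi_D''\le-\kappa$ on a fixed neighborhood of the maximizer of $\Pi_{\bar D}$, the maximizers converge, and outside that neighborhood $\Pi_D'(p)/(p^*-p)$ converges uniformly.

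\subsection{Hyperexponential and other service values}

Each of the following satisfies A1 and A2 for suitable constants.
\begin{itemize}
\item Mixtures of exponentials with finite mean, for which $|D(z)|\le\lambda$. These include Lomax distributions with finite mean and Weibull distributions with shape at most one.
\item Gamma distributions. For shape $a$ and rate $\gamma$, $D(z)$ is proportional to $e^{-\gamma z}\int_0^\infty(\gamma z+x)^{a-1}e^{-x}dx$, which grows at most polynomially in the half-plane.
\item Lognormal distributions, because the normal distribution function is bounded on horizontal strips.
\item Acyclic phase-type distributions, for which $D$ is a finite combination of terms $z^ie^{-\gamma z}$ with $\gamma>0$.
\end{itemize}
Hyperexponential distributions can approximate only mixtures of exponentials. Acyclic phase-type distributions, with unrestricted order and rates, are dense among all distributions on $(0,\infty)$ \cite[Ch.~III.4]{Asm}. This is why we include $\cC_m$.

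\section{Iterative price optimization algorithm}\label{sec:alg}

Lemma~\ref{lem:stab} requires only one of the two mixtures to have few phases, and that one may be the fitted curve. A good fit with few phases therefore certifies the estimated price, however complicated the true mixture is. The following algorithm uses this certificate to decide whether to experiment. Its fallback is the finite difference scheme of Kiefer and Wolfowitz \cite{KW}. Put $\varrho=(1-\kappa^2/K_2^2)^{1/2}$ and fix an integer $J$ with $\varrho^J\le1/4$.

\medskip
\hrule
\textbf{Algorithm 1.} Start from any price $x_0\in\cP$. For $i=0,1,2,\dots$, put $k=2^i$ and do the following.
\begin{enumerate}
\item Run $k$ cycles at price $x_i$ and compute $\hat\eta$.
\item Choose a finite $\hat m$ and $\hat D\in\cH_{\hat m}$ that minimize, up to a factor of two,
\[
\hat\epsilon=M_{\hat m}\big(d(\eta_{\hat D},\hat\eta)+k^{-1/2}\big).
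\]
\item If $\hat\epsilon\le k^{-1/4}$, let $x_{i+1}$ maximize $\Pi_{\hat D}$ on $\cP$.
\item Otherwise start from $x=x_i$ and repeat the following $J$ times. Obtain $x'$ by moving $x$ a distance $\frac12(p_+-p_-)k^{-1/4}$ toward a farthest endpoint of $\cP$. Run $k$ new cycles at each of $x$ and $x'$. Replace $x$ by the projection onto $\cP$ of
\[
x+\frac{\kappa}{K_2^2}\cdot\frac{\hat\Pi(x')-\hat\Pi(x)}{x'-x}.
\]
Let $x_{i+1}$ be the final value of $x$.
\end{enumerate}
\hrule
\medskip

The algorithm uses the constants in A1 and A3. It does not use $\lambda$, $m$ or $N$.

\begin{theorem}\label{thm:regret}
Let $m\in\{1,2,\dots,\infty\}$. For $m=\infty$, read both minima below as $\sqrt N$.
\begin{itemize}
\item[(i)] For every $D\in\cH_m$ satisfying A3 and every $N\ge2$, Algorithm 1 has
\[
\mathrm{Reg}_N(D)\le K\min\big\{e^{2bm^2+Km}\log N,\ \sqrt N\big\}.
\]
If $m<\infty$, Step 4 is almost surely executed only finitely often. The same conclusions hold on $\cC_m$ when Step 2 is restricted to $\hat m=m$ and $\hat D\in\cC_m$.
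\item[(ii)] Under A4 there is an $N_0$, independent of $m$, such that for $N\ge N_0$ every policy has
\[
\sup_{D\in\cH_m\text{ satisfying A3}}\mathrm{Reg}_N(D)\ge c\min\big\{e^{2bm^2-Km\log m}\log N,\ \sqrt N\big\}.
\]
The policy may know $m$ and $N$.
\end{itemize}
\end{theorem}

In particular, the minimax regret is $\Theta(\log N)$ for each fixed finite $m$ and $\Theta(\sqrt N)$ for $m=\infty$. If $m\sim y\sqrt{\log N}$ with $y>0$, it is
\[
N^{\min\{2by^2,\,1/2\}+o(1)} .
\]

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:regret}(i)]
Consider iteration $i$, with $k=2^i$, and condition on the earlier iterations. Put $v_i=\min\{M_m^2,\sqrt k\}$. Lemma~\ref{lem:stab}, applied with the fitted order $\hat m$, gives
\[
\|\Pi_{\hat D}-\Pi_D\|\le M_{\hat m}\big(d(\eta_{\hat D},\hat\eta)+Wk^{-1/2}\big)\le(1+W)\hat\epsilon .
\]
If $m<\infty$, the true curve is a candidate in Step 2, so $\hat\epsilon\le2M_m(1+W)k^{-1/2}$. In Step 3 we also have $\hat\epsilon\le k^{-1/4}$. By \eqref{eq:price}, Lemma~\ref{lem:data}(a) and Markov's inequality,
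\begin{equation}\label{eq:cert}
\E\big[(x_{i+1}-p^*)^2;\ \text{Step 3}\big]\le Kv_i/k,\qquad\Prob(\text{Step 4})\le Kv_i/\sqrt k .
\end{equation}

Next condition on the history up to the start of Step 4. By A3 and the bound $|\Pi_D'(x)|\le K_2|x-p^*|$,
\[
\big|x+\kappa K_2^{-2}\Pi_D'(x)-p^*\big|\le\varrho|x-p^*| .
\]
By Lemmas~\ref{lem:rev} and \ref{lem:data}(c), the difference quotient is within $Kk^{-1/4}$ of $\Pi_D'(x)$ in $L^2$. Projection does not increase the distance to $p^*$. Each repetition therefore multiplies the $L^2$ distance to $p^*$ by at most $\varrho$ and adds at most $Kk^{-1/4}$. It follows that every price used in Step 4 has conditional mean squared error at most $2(x_i-p^*)^2+Kk^{-1/2}$. For $x_{i+1}$ the bound is $\frac18(x_i-p^*)^2+Kk^{-1/2}$.

Let $e_i=\E(x_i-p^*)^2$. Combining these bounds with \eqref{eq:cert} gives
\[
2^{i+1}e_{i+1}\le\tfrac14\,2^ie_i+Kv_i .
\]
The sequence $v_i$ is nondecreasing and $v_0=1$, so $2^ie_i\le Kv_i$ by induction. By \eqref{eq:regret} and \eqref{eq:price}, the regret of iteration $i$ is at most
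\[
K\big(2^ie_i+2^{i/2}\Prob(\text{Step 4})\big)\le Kv_i .
\]
The terms in \eqref{eq:regret} are nonnegative, and the first $N$ cycles belong to iterations with $2^i\le N$. Summing gives $K\min\{M_m^2\log N,\sqrt N\}$. For finite $m$ the probabilities in \eqref{eq:cert} are summable, and the Borel--Cantelli lemma applies. The proof for $\cC_m$ is the same, using the second case of Lemma~\ref{lem:stab}.
\end{proof}

\begin{remark}
The bound $KM_m^2/k$ on the mean squared error of the fitted price does not use the test in Step 3. Hence the version of the algorithm that always takes Step 3, and never experiments, has regret at most $KM_m^2\log N$.
\end{remark}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:regret}(ii)]
We need a perturbation that moves the optimal price but, at that price, changes no birth rate below a queue length of about $2m$. The information available at other prices must also be bounded uniformly in $m$.

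\begin{lemma}\label{lem:hard}
Under A4 there are constants $m_0,K_3$ with the following property. For each $m\ge m_0$ there are a price $p_0$ and a smooth family $\{D_\theta:|\theta|\le e^{-m^{7/4}}\}\subset\cH_m$, all of whose members satisfy A3, such that for all $\theta$ and all $p\in\cP$,
\begin{equation}\label{eq:hard}
|p^*(\theta)-p_0|\le K|\theta|,\qquad\frac{dp^*(\theta)}{d\theta}\ge c,\qquad I(p,\theta)\le K\big((p-p_0)^2+a\big),
\end{equation}
with $a=a_m:=\exp(-2bm^2+K_3m\log m)$.
\end{lemma}

\textbf{Part 1: A bound for one family.}
Suppose that a family satisfies \eqref{eq:hard} on $|\theta|\le\sqrt a$, where $N^{-1/2}\le a\le1$. Give $\theta$ the density $a^{-1/2}\cos^2(\pi\theta/(2\sqrt a))$ on this interval. Its Fisher information is $\pi^2/a$. With expectations including the prior, put $\mathcal E=\sum_{j\le N}\E(P_j-p^*(\theta))^2$.

The scores of successive cycles are martingale differences, and the policy contributes nothing to the score. By \eqref{eq:hard}, the mean information in the first $j-1$ cycles is therefore
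\[
\sum_{l<j}\E I(P_l,\theta)\le K\big(\mathcal E+(j-1)a\big).
\]
The van Trees inequality \cite{GL} bounds the Bayes mean squared error of any estimator of $p^*(\theta)$ from below by $(\E\,dp^*/d\theta)^2$, divided by the sum of the mean information and the prior information. Applying it to each $P_j$ gives
\[
\mathcal E\ge\sum_{j=1}^N\frac{c}{a^{-1}+\mathcal E+(j-1)a}.
\]
Since $a^{-1}\le\sqrt N$, either $\mathcal E\ge\sqrt N$ or $\mathcal E\ge ca^{-1}\log(1+a\sqrt N/2)$. The prior average of the regret is at least $\kappa\mathcal E/2$, by \eqref{eq:regret} and \eqref{eq:price}. As $1+\log y\le y$, both cases imply
\begin{equation}\label{eq:vt}
\sup_\theta\mathrm{Reg}_N(D_\theta)\ge\frac ca\big(1+\log(a\sqrt N)\big)\ge\frac{c\log N}{2a\,(1+\log(1/a))}.
\end{equation}

\textbf{Part 2: Choice of the family.}
Increase $m_0$ so that $a_m\le a_{m-1}\le e^{-2m^{7/4}}$ for all $m\ge m_0$. Take $N_0\ge a_{m_0}^{-2}$, and set $a_\infty=0$.

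If $m\ge m_0$ and $a_m\ge N^{-1/2}$, apply \eqref{eq:vt} with $a=a_m$. The factor $1+\log(1/a_m)\le Km^2$ is absorbed in $e^{Km\log m}$.

If $m\ge m_0$ and $a_m<N^{-1/2}$, let $m'\in(m_0,m]$ be the first integer with $a_{m'}<N^{-1/2}$. Take $a=N^{-1/2}$, so that $a_{m'}<a\le a_{m'-1}$. The family of order $m'$ lies in $\cH_m$ and satisfies \eqref{eq:hard} on $|\theta|\le\sqrt a$. The first inequality in \eqref{eq:vt} gives $c\sqrt N$.

If $m<m_0$, use $D_\theta=e^\theta\bar D$ with $|\theta|$ small. By Section~\ref{sec:exp}, this family satisfies A3, and $dp^*/d\theta$ is positive and continuous by \eqref{eq:exp}. Its information is bounded. Hence \eqref{eq:hard} holds with a small constant $a$. After increasing $N_0$, \eqref{eq:vt} gives $c\log N$, which suffices for these finitely many $m$.
\end{proof}

\section{Conclusions and discussion}\label{sec:concl}

Queue lengths at one price identify demand far beyond parametric models, but in general they do so at a logarithmic rate. With finitely many phases, the revenue curve is recovered at the parametric rate even when the parameters are not. The worst-case cost of $m$ phases is $e^{(2b+o(1))m^2}$, which is essentially the number of cycles needed to see a queue of length $2m$. Once this exceeds $\sqrt N$, price experiments are the cheaper source of information. Within $\cH_\infty$, the operator need not know in advance which case applies.

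The results have several limits. The two bounds on the coefficient of $\log N$ differ by a factor $e^{O(m\log m)}$, whose constant depends on the model class. Adaptation to $m$ uses positivity of the mixing measure, so for acyclic phase-type values we require a known bound on the order. We have not studied the computational cost of the minimum distance fit. Finally, prices change only between cycles, and the common waiting cost is known. Extending the results to heterogeneous waiting costs, or to a benchmark with state-dependent prices, remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Revenue and cycle estimates (Lemmas~\ref{lem:rev} and \ref{lem:data})}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
By A1, $D(p+j)\le L/j$ for every $p\ge0$. Thus $\xi_q\le L^q/q!$ and $1\le Z\le e^L$. On $\cP$ we have $\xi_1\ge c$, which gives the bounds on $\tau$. Replacing the factors of $\xi_q$ one at a time gives
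\[
Z(p)-\tilde Z(p)=\sum_{j\ge1}\tilde\xi_{j-1}(p)\,(D-\tilde D)(p+j)\,Z(p+j).
\]
The identity therefore holds with
\[
\alpha_j(p)=\frac{p\,\tilde\xi_{j-1}(p)Z(p+j)}{Z(p)\tilde Z(p)},
\]
and the bounds on $\alpha_j$ follow.

In $\cH_\infty$ and $\cC_m$ we have $|D^{(l)}|\le(2b)^lD$. For $\cC_m$ this holds because $\mathbf ve^{r\mathbf A}\ge0$ and the absolute row sums of $\mathbf A$ are at most $2b$. Hence $|\xi_q^{(l)}|\le(2bq)^l\xi_q$, so $Z'$ and $Z''$ are uniformly bounded. The remaining claims follow by differentiation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
(a) Let $q\ge1$. By the gambler's ruin formula, the chain started at $q-1$ reaches $0$ before $q$ with probability $(\sum_{i=1}^q\xi_q/\xi_i)^{-1}$. Given that $q$ is visited, $S_q$ is therefore exponential with mean
\[
\sum_{i=1}^q\frac{\xi_q}{\xi_i}\le\sum_{i=1}^q\frac{L^{q-i}}{(q-i)!}\le e^L .
\]
Also, $S_0$ is exponential with bounded mean. Hence $\E S_q^2+\E S_q^4\le K\eta_q$ for all $q$, and
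\[
\E(\hat\eta_q-\eta_q)^2\le K\eta_q/k,\qquad\E(\hat\eta_q-\eta_q)^4\le K(\eta_q^2/k^2+\eta_q/k^3).
\]
The quantity $(\sqrt{\hat\eta_q}-\sqrt{\eta_q})^4$ is bounded both by $(\hat\eta_q-\eta_q)^2$ and by $(\hat\eta_q-\eta_q)^4/\eta_q^2$. Use the first bound if $\eta_q\le1/k$ and the second otherwise. In both cases its mean is at most $K/k^2$. Minkowski's inequality proves (a).

(b) From $\eta_{q+1}=\lambda_q\eta_q$ we obtain
\[
\sqrt{\eta_q}\,\Big|\sqrt{\lambda_q}-\sqrt{\tilde\lambda_q}\Big|\le\big|\sqrt{\eta_{q+1}}-\sqrt{\tilde\eta_{q+1}}\big|+\sqrt{\tilde\lambda_q}\,\big|\sqrt{\eta_q}-\sqrt{\tilde\eta_q}\big|\le K2^{q/2}d(\eta_D,\eta_{\tilde D}).
\]
By A1, $\lambda_q,\tilde\lambda_q\le L$ and $\eta_q\ge K^{-q-1}e^{-bq^2/2}$. This gives the first claim. For the second, sum the bounds $|\eta_q-\tilde\eta_q|\le2^{q/2}(\sqrt{\eta_q}+\sqrt{\tilde\eta_q})\,d(\eta_D,\eta_{\tilde D})$, using $\eta_q,\tilde\eta_q\le KL^q/q!$.

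(c) Let $\hat\tau=\sum_q\hat\eta_q$. Since $\tau\ge1$ and $\hat\eta_0\le\hat\tau$,
\[
|\hat\eta_0/\hat\tau-\eta_0/\tau|\le|\hat\eta_0-\eta_0|+|\hat\tau-\tau| .
\]
The $L^2$ norm of the right side is at most $Kk^{-1/2}\sum_q\sqrt{\eta_q}\le Kk^{-1/2}$.
\end{proof}

\subsection{Extrapolation from the lattice (Lemmas~\ref{lem:blaschke} and \ref{lem:stab})}

\begin{proof}[Proof of Lemma~\ref{lem:blaschke}]
(a) Let $j_0$ be the first index with $t_{j_0}\ge u$, so that $t_{j_0}\le Ku$. Every factor of $B_n(u)$ has modulus at most one. For $j\ge j_0$ the factor is at most $e^{-2u/t_j}\le e^{-2t/t_j}$. Since $\sum_{j_0\le j<n}1/t_j\ge\log(t_n/t_{j_0})$, we get $|B_n(u)|\le(t_{j_0}/t_n)^{2t}\le K(u/n)^{2t}$.

For the lower bound, no factor of $B_n(t)$ vanishes. The logarithm of the modulus of the $j$th factor is $-2t/t_j+O(t_j^{-3})$, and $\sum_{j<n}1/t_j=\log n+O(1)$.

(b) Let $B_{n,j}$ be $B_n$ without its $j$th factor. The function $g_n=\sum_{j<n}g(t_j)B_{n,j}/B_{n,j}(t_j)$ agrees with $g$ at $t_0,\dots,t_{n-1}$. Moreover,
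\[
\sum_{j<n}\frac1{|B_{n,j}(t_j)|}\le\sum_{j<n}\frac{(2t_n)^{n-1}}{j!\,(n-1-j)!}=\frac{(4t_n)^{n-1}}{(n-1)!}\le K^n,
\]
so $\sup|g_n|\le K^n\max_{j<n}|g(t_j)|$ on the half-plane. The quotient $(g-g_n)/B_n$ is analytic there, and $|B_n|\to1$ at the imaginary axis and at infinity. By the maximum principle, $|g-g_n|\le(1+\sup|g_n|)|B_n|$. This proves (b).

(c) The function $f_n$ is a strictly proper real rational function with negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $\chi$, and $\int\chi=f_n(0)=0$. Put $\sigma=\sum_{j<n}2/t_j$. For real $y$ we have $|B_n(iy)|=1$ and
\[
0\le\frac{B_n'(iy)}{B_n(iy)}+\sigma=\sum_{j<n}\frac{2y^2}{t_j(t_j^2+y^2)}\le|y|\sum_jt_j^{-2}\le2|y| .
\]
Consequently $|f_n(iy)|$ and $|f_n'(iy)+\sigma f_n(iy)|$ are both at most $K/(1+|y|)$. The Laplace transform of $(\sigma-\gamma)\chi(\gamma)$ is $f_n'+\sigma f_n$. The Cauchy--Schwarz inequality and Plancherel's theorem now give
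\[
\Big(\int|\chi|\Big)^2\le\pi\int\big(1+(\gamma-\sigma)^2\big)\chi(\gamma)^2\,d\gamma\le K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\epsilon=\max_{0\le q\le2m}|D-\tilde D|(p+1+q)$. By Lemma~\ref{lem:data}(b),
\[
\epsilon\le K^me^{bm^2}d(\eta_D,\eta_{\tilde D}).
\]
We define nodes $z_0,\dots,z_{2m-1}\in[e^{-b},1]$ and a linear functional $\Lambda$ on smooth functions such that $\Lambda(x^u)=(D-\tilde D)(p+1+u)$.

In the first case, put $\Lambda g=\int g(e^{-\gamma})e^{-\gamma(p+1)}(\nu-\tilde\nu)(d\gamma)$. Choose $m$ points $\gamma\in[0,b]$ that support one of the two measures, and list each $e^{-\gamma}$ twice.

In the second case, the nodes are the exponentials of the diagonal entries of both matrices. The function $(D-\tilde D)(p+1+u)$ is a combination of terms $u^ie^{-\gamma u}$, with $i$ less than the multiplicity of the node $e^{-\gamma}$. Define $\Lambda g$ by replacing each such term with $(-\partial_\gamma)^ig(e^{-\gamma})$.

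Put $\omega_j(x)=\prod_{i<j}(x-z_i)$. The absolute values of its coefficients sum to at most $2^j$, so $|\Lambda\omega_j|\le2^j\epsilon$ for $j\le2m$. Newton's interpolation formula reads
\[
g(x)=\sum_{j<2m}g[z_0,\dots,z_j]\,\omega_j(x)+g[z_0,\dots,z_{2m-1},x]\,\omega_{2m}(x).
\]
A divided difference of order $j$ is bounded by $\delta_j=\max_{[e^{-b},1]}|g^{(j)}|/j!$. In the second case $\Lambda$ annihilates the remainder, which vanishes at the nodes with their multiplicities. In the first case $\omega_{2m}$ is nonnegative and vanishes on the support of one measure. The other measure is positive, so the remainder contributes at most $\delta_{2m}|\Lambda\omega_{2m}|$ in absolute value. In both cases,
\[
|\Lambda g|\le\epsilon\sum_{j\le2m}2^j\delta_j .
\]

Take $g(x)=x^u$ or $g(x)=x^u\log x$, with real $u\ge-p_+$. Cauchy's estimate on discs of radius $e^{-b}/2$ gives $\delta_j\le K^{j+1}2^{|u|}$. With $u=s+j-p-1$, it follows that
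\[
|D-\tilde D|(s+j)+|D'-\tilde D'|(s+j)\le K^m2^j\epsilon,\qquad s\in\cP,\ j\ge1 .
\]
Lemma~\ref{lem:rev} now gives $\|\Pi_D-\Pi_{\tilde D}\|\le K^m\epsilon$, as required.
\end{proof}

\subsection{The least favorable family (Lemma~\ref{lem:hard})}

\begin{proof}
Throughout, $m$ is large, and $o(1)$ refers to $m\to\infty$, uniformly in $\theta$. We write $\Gamma(u)$ for a bound of the form $(2+|u|)^{K(1+|u|)}$, where $K$ may increase from line to line.

\textbf{Part 1: The direction of the perturbation.}
Put $U_0=p_++1$ and
\[
n=2m-1-\lceil U_0(1+\log2m)\rceil,\qquad H=\sum_{i=1}^{n-1}\frac1i,\qquad n'=\lceil U_0H\rceil,\qquad U=\frac{n'}H .
\]
Then $U_0\le U\le U_0+1$ and $n+n'\le2m-1$. Both $n'$ and $2m-n$ are of order $\log m$. Define a polynomial of degree $n+n'$ by
\[
f(u)=u\Big(1+\frac uU\Big)^{n'}\prod_{i=1}^{n-1}\Big(1-\frac ui\Big).
\]
It vanishes at $0,\dots,n-1$, and $f'(0)=1$. The middle factor prevents it from being large at negative $u$, that is, at lower prices. To see this, write $f=GV$ with
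\[
G(u)=u\prod_{i=1}^{n-1}\Big(1-\frac ui\Big)e^{u/i},\qquad V(u)=\Big[\Big(1+\frac uU\Big)e^{-u/U}\Big]^{n'} .
\]
For complex $z$ we have $|(1-z)e^z|\le\min\{e^{2|z|},e^{|z|^2/2}\}$. Using the first bound for $i\le|u|$ and the second for $i>|u|$ gives $|G|\le\Gamma$ on $\mathbb C$. By Cauchy's estimate, the same holds for $G'$ and $G''$. On $[-U,\infty)$ we have $0\le V\le1$ and $|V'|+|V''|\le K\log^2m$. Also, $V(u)\le V(1)=o(1)$ for $u\ge1$.

\textbf{Part 2: Realizing this direction with $m$ atoms.}
Let $\Lambda$ be the linear functional on polynomials of degree less than $2m$ given by $\Lambda(x^q)=f(q)$. Put $w=e^{-\sqrt m}$. Take $2m$ equally spaced points spanning $[1,1+w]$, with Lagrange basis polynomials $g_i$, and give the $i$th point the mass
\[
\frac1{2m}+\theta\Lambda g_i .
\]
The absolute values of the coefficients of $g_i$ sum to at most $(6m/w)^{2m}$, and $|f(q)|\le\Gamma(2m)$ for $0\le q<2m$. Thus $|\Lambda g_i|\le e^{Km^{3/2}}$, and all masses are positive for $|\theta|\le e^{-m^{7/4}}$. They sum to one because $\Lambda1=0$.

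Let $\nu_\theta$ be the $m$-point Gaussian quadrature of this measure \cite[Ch.~3]{Szego}. It is a probability measure on $m$ distinct points of $[1,1+w]$, with the same moments of orders $0,\dots,2m-1$. Its atoms are the simple zeros of the $m$th orthogonal polynomial, so the atoms and weights are smooth in $\theta$. Put
\[
\psi_\theta(u)=\int x^u\,\nu_\theta(dx),\qquad\varphi_\theta=\partial_\theta\psi_\theta .
\]
By construction, $\varphi_\theta(q)=f(q)$ for $q=0,\dots,2m-1$. We claim that
\begin{equation}\label{eq:close}
|\varphi_\theta(u)-f(u)|\le e^{-\sqrt m/2}\,\Gamma(u),\qquad u\in\mathbb C .
\end{equation}
By Cauchy's estimate, the same bound then holds for the derivative in $u$.

The functional $g\mapsto\partial_\theta\int g\,d\nu_\theta$ depends only on $g$ and $g'$ at the atoms. It equals $\Lambda$ on polynomials of degree less than $2m$. Let $z_0,\dots,z_{2m-1}$ list each atom twice, put $\omega_j=\prod_{i<j}(x-z_i)$, and let $g(x)=x^u$. Hermite interpolation of $g$ and Newton's forward formula for $f$ give
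\[
\varphi_\theta(u)=\sum_{j<2m}g[z_0,\dots,z_j]\,\Lambda\omega_j,\qquad f(u)=\sum_{j<2m}\binom ujc_j,
\]
where
\[
c_j=\Lambda\big((x-1)^j\big)=\sum_{i=n}^j(-1)^{j-i}\binom jif(i).
\]
In the last sum, $j-i$ and $i-n$ are at most $K\log m$, and $|f(i)|=n\binom in(1+i/U)^{n'}$. Hence $|c_j|\le e^{K\log^2m}$. Expanding $\omega_j$ in powers of $x-1$ gives
\[
|\Lambda\omega_j-c_j|\le\big((1+w)^j-1\big)\max_i|c_i|\le we^{K\log^2m}.
\]
By the Hermite--Genocchi formula, $g[z_0,\dots,z_j]$ equals $\binom uj$ times an average of $x^{u-j}$ over $[1,1+w]$. On this interval, $|x^{u-j}-1|\le Kmwe^{2|u|}$. Furthermore, $|\binom uj|\le\prod_{i\le j}(1+|u|/i)\le(2em)^{|u|}$. Combining these estimates,
\[
|\varphi_\theta(u)-f(u)|\le we^{K\log^2m}(Km)^{|u|}.
\]
The last factor is at most $\Gamma(u)$ if $|u|\ge m^{1/4}$, and at most $e^{Km^{1/4}\log m}$ otherwise. This proves \eqref{eq:close}.

\textbf{Part 3: The demand curves.}
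For a price $p_0\in\cP$ to be chosen, let
\[
D_\theta(r)=\bar D(r)\,\psi_\theta(r-p_0-1).
\]
This is a positive mixture of $m$ exponentials with rates in $[b-w,b]$, and
\[
e^{-w(p_++1)}\bar D(r)\le D_\theta(r)\le e^{wr}\bar D(r).
\]
By A4, it satisfies A1 for large $m$. In addition,
\begin{equation}\label{eq:tail}
\xi_q+\eta_q\le K^{q+1}e^{-(b-w)q^2/2}.
\end{equation}
The function $\psi_\theta-1$ and its first two derivatives are bounded by $Kwe^{2|u|}$. By Lemma~\ref{lem:rev}, $\Pi_{D_\theta}\to\Pi_{\bar D}$ in $C^2(\cP)$, uniformly in $\theta$ and $p_0$. Hence A3 holds for large $m$, by Section~\ref{sec:exp}.

At $\theta=0$, the quantity $\Pi_{D_0}'(p_0)$ is continuous in $p_0$. By A3 it is positive for $p_0=p_-$ and negative for $p_0=p_+$. Choose $p_0$ to be a zero, so that $p^*(0)=p_0$.

\textbf{Part 4: Information.}
Let $p=p_0+h\in\cP$, so that $|h|\le U-1$. Then
\[
\partial_\theta\log D_\theta(p+1+q)=\frac{\varphi_\theta(q+h)}{\psi_\theta(q+h)},\qquad\psi_\theta(q+h)\ge\frac12 .
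\]
On $[-U,\infty)$ we have $|\varphi_\theta|\le|G|+|\varphi_\theta-f|$, so $|\varphi_\theta(q+h)|\le\Gamma(q)$ for every $q\ge0$. For $q<n$, both $G$ and $\varphi_\theta-f$ vanish at $q$, and their derivative bounds give $|\varphi_\theta(q+h)|\le|h|\Gamma(q)$. By \eqref{eq:KL} and \eqref{eq:tail},
\[
I(p,\theta)\le Kh^2+\sum_{q\ge n}\Gamma(q)e^{-(b-w)q^2/2}\le Kh^2+e^{-bn^2/2+Kn\log n}.
\]
Since $n\ge2m-K\log m$, the last term is at most $a_m$ for a suitable $K_3$.

\textbf{Part 5: Movement of the optimal price.}
Taking difference quotients in Lemma~\ref{lem:rev} gives
\[
\partial_\theta\Pi_{D_\theta}(p)=\sum_{q\ge0}\zeta_q(p)\,\varphi_\theta(q+h),\qquad\zeta_q(p)=\alpha_{q+1}(p)\bar D(p+1+q),
\]
where $\alpha_j$ is computed with both curves equal to $D_\theta$. We have $c\le\zeta_0\le K$, and \eqref{eq:tail} gives $|\zeta_q|+|\zeta_q'|\le K^{q+1}e^{-bq^2/4}$. These bounds justify termwise differentiation:
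\[
\partial_\theta\Pi_{D_\theta}'(p)=\sum_{q\ge0}\big(\zeta_q'(p)\,\varphi_\theta(q+h)+\zeta_q(p)\,\varphi_\theta'(q+h)\big).
\]
Suppose that $|h|\le1/m$. By Part 1, $|f'|+|f''|\le\Gamma\log^2m$ on $[-U,\infty)$. Together with \eqref{eq:close}, this lets us replace $\varphi_\theta(q+h)$ and $\varphi_\theta'(q+h)$ by $f(q)$ and $f'(q)$, at a total cost of $o(1)$. The terms with $q\ge n$ contribute $o(1)$. For $1\le q<n$ we have $f(q)=0$ and $|f'(q)|=|G'(q)|V(q)\le V(1)\Gamma(q)$, so these terms also contribute $o(1)$. Since $f(0)=0$ and $f'(0)=1$,
\[
\partial_\theta\Pi_{D_\theta}'(p)=\zeta_0(p)+o(1)\in[c,K],\qquad|p-p_0|\le1/m .
\]
In particular, $|\Pi_{D_\theta}'(p_0)|\le K|\theta|$, and A3 gives $|p^*(\theta)-p_0|\le K|\theta|\le1/m$. At $p^*(\theta)$ we have $\kappa\le-\Pi_{D_\theta}''\le K_2$. The implicit function theorem yields
\[
\frac{dp^*(\theta)}{d\theta}=\frac{\partial_\theta\Pi_{D_\theta}'}{-\Pi_{D_\theta}''}\bigg|_{p=p^*(\theta)}\ge c,
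\]
which completes the proof of \eqref{eq:hard}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} P.~Af\`eche and B.~Ata (2013). Bayesian dynamic pricing in queueing systems with unknown delay cost characteristics. \emph{Manufacturing \& Service Operations Management}, 15(2):292--304.

\bibitem{Asm} S.~Asmussen (2003). \emph{Applied Probability and Queues}, 2nd edition. Springer.

\bibitem{BBK} H.~Bastani, M.~Bayati and K.~Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67(3):1329--1349.

\bibitem{BHMR} S.A.~Bodas, H.~Honnappa, M.~Mandjes and L.~Ravner (2025). A stochastic optimization algorithm for revenue maximization in a service system with balking customers. arXiv:2512.21350.

\bibitem{BMR} S.A.~Bodas, M.~Mandjes and L.~Ravner (2023). Statistical inference for a service system with non-stationary arrivals and unobserved balking. arXiv:2311.16884.

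\bibitem{dBZ} A.V.~den Boer and B.~Zwart (2014). Simultaneously learning and optimizing using controlled variance pricing. \emph{Management Science}, 60(3):770--783.

\bibitem{BR} J.~Broder and P.~Rusmevichientong (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4):965--980.

\bibitem{BG} H.J.~Brown and Y.~Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem{CHL23} X.~Chen, G.~Hong and Y.~Liu (2023). Online learning and optimization for queues with unknown demand curve and service distribution. arXiv:2303.03399.

\bibitem{CHL26} X.~Chen, G.~Hong and Y.~Liu (2026). Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.

\bibitem{CLH} X.~Chen, Y.~Liu and G.~Hong (2024). An online learning approach to dynamic pricing and capacity sizing in service systems. \emph{Operations Research}, 72(6).

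\bibitem{GL} R.D.~Gill and B.Y.~Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem{HK} P.~Heinrich and J.~Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{The Annals of Statistics}, 46(6A):2844--2870.

\bibitem{IRM} Y.~Inoue, L.~Ravner and M.~Mandjes (2023). Estimating customer impatience in a service system with unobserved balking. \emph{Stochastic Systems}, 13(2):181--210.

\bibitem{KZ} N.B.~Keskin and A.~Zeevi (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5):1142--1167.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz (1952). Stochastic estimation of the maximum of a regression function. \emph{The Annals of Mathematical Statistics}, 23(3):462--466.

\bibitem{Larsen} C.~Larsen (1998). Investigating sensitivity and the impact of information on pricing decisions in an M/M/$1/\infty$ queueing model. \emph{International Journal of Production Economics}, 56:365--377.

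\bibitem{LJKW} S.~Li, R.~Johari, X.~Kuang and S.~Wager (2023). Experimenting under stochastic congestion. arXiv:2302.12093.

\bibitem{Naor} P.~Naor (1969). The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24.

\bibitem{Newman} D.J.~Newman (1974). A general M\"untz--Jackson theorem. \emph{American Journal of Mathematics}, 96:340--345.

\bibitem{PR} D.~Podorojnyi and L.~Ravner (2024). Estimation of service value parameters for a queue with unobserved balking. arXiv:2409.04090.

\bibitem{Szego} G.~Szeg\H{o} (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

\bibitem{Tsy} A.B.~Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{WY} Y.~Wu and P.~Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{The Annals of Statistics}, 48(4):1981--2007.

\bibitem{ZV} Y.~Zhang and S.~Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

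\end{thebibliography}
\end{document}
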